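# Sensor Scheduling for Hunting All Elusive Targets: The Minimum Expected Time to Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of $M$ sensors must find $N\ge M$ heterogeneous targets, each an unobserved Markov chain that reacts to being searched by hiding. We study the minimum expected time to find them all. We assume that searching never makes a target more detectable than it is in undisturbed equilibrium, that all transition probabilities are at least $\delta>0$, and that each target's largest detection probability lies in $[\delta,1-\delta]$. We give a policy, computable in polynomial time for fixed $\delta$, whose expected time exceeds the optimum by a constant depending only on $\delta$. We also express the optimum through two numbers per target, a minimal search effort and a lower spectral radius. This formula has bounded error for a bounded number of target types, and worst-case error of exact order $(\log\log M)^2$ in general. By contrast, Whittle's policy for the discounted version of the problem, with free searches, can take almost twice the optimal time.

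KEY WORDS: Smart targets; Sensor scheduling; Restless bandits; Makespan; Lower spectral radius; Relative entropy.

## 1 Introduction

### 1.1 Background and Motivation

A smart target notices that it is being sought and takes cover [14]. Niño-Mora and Villar [18] modeled the hunt for several such targets as a multi-armed restless bandit problem (MARBP). Their motivating application was the search for mobile missile launchers [19], where the goal is to minimize the average time until every launcher has been found. They replaced that goal by a discounted reward, which allowed them to use Whittle's index [20], and they measured the time to find all targets by simulation. Their experiments suggest that idling sensors can shorten the hunt greatly, and that a small sensor network may do nearly as well as a large one. How short the hunt can be, and which policy achieves this, was left open.

Later restless bandit theory, reviewed in [17], concerns mainly objectives that add up over the arms. It includes structural results for a single partially observed arm [6], constant-factor approximations [9], asymptotically optimal finite-horizon policies [1, 11, 22], examples where Whittle's policy fails [7], and cost minimization under a reward constraint [21]. For one target moving between two sites, Li [16] recently completed the proof that threshold policies are optimal. The time to find all targets is a maximum over the arms, and these results do not cover it.

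In scheduling theory this objective is the expected makespan. For exponential jobs on identical machines, it is minimized by serving the longest expected job first [2]. For jobs with memoryless failures on unrelated machines there is an $O(\log\log\min\{M,N\})$-factor approximation [3]. Fluid policies for job shops achieve logarithmic additive error [5]. In all these models a waiting job does not change.

An elusive target does change while it waits. Long pauses make each search more productive, which matters while sensors are scarce. They also prolong the hunt, which matters once few targets remain. We know of no earlier performance guarantee for the time to find all targets in the model of [18].

### 1.2 Goals and Contributions

Our goal is to solve the minimum-time problem up to an additive constant, uniformly in the numbers of targets and sensors. Targets may all be different and may have more than two states. They must satisfy the regularity and elusiveness conditions of Section 2, and all constants depend only on the regularity parameter $\delta$. Let $T^*$ be the minimum expected time over all adaptive policies. The contributions are the following.

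First, a linear program with a horizon of $O(\log 2M)$ slots determines $T^*$ up to $O(1)$. It yields, in polynomial time for fixed $\delta$, a deterministic policy with expected time $T^*+O(1)$ (Theorem 10). No relation between $M$ and $N$ is needed beyond $M\le N$.

Second, we attach to target $n$ a *work measure* $w_n$ and a *spectral index* $\gamma_n$. If $\gamma_1\le\dots\le\gamma_N$, then $T^*$ is close to
$$
\Theta\triangleq\max_{1\le n\le N}\left\{\frac{w_1+\dots+w_n}{M}+\frac{\log\min\{n,M\}}{\gamma_n}\right\}. \tag{1}
$$
The error is $O(1)$ for a bounded number of target types. For arbitrary populations and large $M$ it is $O((\log\log M)^2)$, and this order is attained (Theorem 13). Formula (1) has the form of Jackson's rule for jobs with delivery times [12].

Third, with free searches and $M=N$, the discounted approach can take almost twice the optimal time, whatever the discount factor in $(0,1)$ (Proposition 14). Also, for a fixed mix of target types, $M$ sensors are asymptotically as good as $N$ exactly when $M\log N/N\to\infty$ (Corollary 15).

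The main difficulty is the lower bound, since an adaptive policy may correlate the detection times. We condition such a policy on meeting a deadline, and extract independent single-site plans that do nearly as well (Lemma 7). The entropy inequality behind this step goes back to Csiszár [4], and a related information measure bounds the loss from decentralized execution in [13].

Section 2 gives the model, and Section 3 introduces the single-site measures and the relaxation. Section 4 proves the additive guarantee. Section 5 analyzes formula (1). Section 6 treats Whittle's policy and network size, and Section 7 concludes.

## 2 Model Description and MARBP Formulation

Target $n\in\{1,\dots,N\}$ stays at site $n$ and has an unobserved visibility state in a finite set. In slot $t=0,1,\dots$ the site is searched ($a_{n,t}=1$) or left passive ($a_{n,t}=0$). A search in state $i$ hunts the target with probability $d_n(i)$, after which the site is never searched again. An unhunted target changes state according to the stochastic matrix $P_n^{(a_{n,t})}$.

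The controller observes only the outcomes $o_{n,t}$, equal to 1 when target $n$ is hunted in slot $t$ and to 0 otherwise. Initial states are independent with arbitrary known laws, and sites evolve independently given the actions.

**Assumption 1** (regularity). *For a fixed $\delta\in(0,1/2]$, every entry of $P_n^{(0)}$ and $P_n^{(1)}$ is at least $\delta$, and $\delta\le\max_i d_n(i)\le1-\delta$.*

Put $A_n^{(0)}\triangleq P_n^{(0)}$ and $A_n^{(1)}\triangleq\operatorname{diag}(1-d_n)P_n^{(1)}$. A *word* $u=u_0\cdots u_{L-1}\in\{0,1\}^L$ is a plan for one site, followed until the target is hunted. Write $|u|$ for its length and $u_{<t}$ for its prefix of length $t$. For a probability row vector $x$, define
$$
S_n(x,u)\triangleq xA_n^{(u_0)}\cdots A_n^{(u_{L-1})}\mathbf 1,\qquad
\phi_n(x,u)\triangleq\frac{xA_n^{(u_0)}\cdots A_n^{(u_{L-1})}}{S_n(x,u)} .
$$
These are the survival probability and the resulting *information state*. Given the observed history, the unhunted targets' states are independent, with these information states as their laws. The *hazard* in information state $x$ is $xd_n$, the probability that a search succeeds.

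Let $\bar x_n$ be the stationary law of $P_n^{(0)}$, and let $h_n\triangleq\bar x_nd_n$.

**Assumption 2** (elusiveness). *$\phi_n(\bar x_n,u)\,d_n\le h_n$ for every word $u$.*

In [18] there are two states, hidden and exposed, and $d=(0,1-\alpha)^\top$. Under action $a$ the target becomes exposed with probability $p^{(a)}$ and hides with probability $q^{(a)}$, where
$$
p^{(1)}<p^{(0)},\qquad q^{(1)}>q^{(0)},\qquad \rho^{(a)}\triangleq1-p^{(a)}-q^{(a)}>0 .
$$
(The first inequality is printed in reverse in Section 2 of [18]. We follow that paper's verbal description and examples.)

A passive slot takes the exposure probability $\xi$ to $p^{(0)}+\rho^{(0)}\xi$, which increases with $\xi$. A failed search takes it to
$$
p^{(1)}+\rho^{(1)}\frac{\alpha\xi}{1-(1-\alpha)\xi}\le p^{(1)}+\rho^{(1)}\xi\le p^{(0)}+\rho^{(0)}\xi . \tag{2}
$$
Thus Assumption 2 always holds in that model. Assumption 1 holds when $p^{(a)},q^{(a)},\alpha,1-\alpha\ge\delta$.

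### 2.1 Performance Objective

Let $\Pi(M)$ be the class of nonanticipative, possibly randomized policies that search at most $M$ sites per slot, where $1\le M\le N$. Let $T$ be the number of slots used to hunt all targets. The problem is
$$
T^*\triangleq\inf_{\pi\in\Pi(M)}\mathsf E^\pi[T].
$$
Assumptions 1 and 2 are in force throughout. Logarithms are natural and $\theta\triangleq1-\delta^2$. All constants, including those in $O(\cdot)$ and the positive constants written $c$, depend only on $\delta$ unless stated otherwise.

## 3 Single-Site Measures and Relaxed Problem

### 3.1 Work Measure and Spectral Index

Define
$$
w_n\triangleq\frac1{h_n},\qquad s_n(t)\triangleq\min_{|u|=t}\max_xS_n(x,u),\qquad \gamma_n\triangleq-\lim_{t\to\infty}\frac{\log s_n(t)}t .
$$
Thus $e^{-\gamma_n}$ is the lower spectral radius [10] of $\{A_n^{(0)},A_n^{(1)}\}$. A word attaining $s_n(t)$ is called *fast*. We number the targets so that $\gamma_1\le\dots\le\gamma_N$.

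**Lemma 3.** *The following hold for every target and all $x,x'$.*

*(a) The hazard is at least $\delta^2$ in every slot $t\ge1$, and also at $\bar x_n$. Hence $1\le w_n\le\delta^{-2}$.*

*(b) The hazard in slot $t$ is at most $h_n+\theta^t$. After $L$ consecutive passive slots it is at least $h_n-\theta^L$.*

*(c) If $u$ begins with $f\ge1$ zeros, then $S_n(x',u_{<t})\le(1+\theta^f/\delta)S_n(x,u_{<t})$ for $t\le|u|$.*

*(d) The limit $\gamma_n$ exists and $\delta\le e^{-\gamma_n}\le\theta$. Moreover,*
$$
S_n(x,u)\ge\delta^2e^{-\gamma_n|u|}\quad\text{for every word }u, \tag{3}
$$
$$
S_n(x,u_{<t})\le\delta^{-4}e^{-\gamma_nt}\quad\text{for every fast word }u\text{ and }t\le|u|. \tag{4}
$$

*Proof.* We drop the subscript $n$. After one transition every coordinate of the information state is at least $\delta$. This gives (a).

Conditioned on surviving a word $u$, the visibility states form an inhomogeneous Markov chain. Its transition probabilities have the form
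$$
\frac{P^{(a)}(i,j)v(j)}{\sum_lP^{(a)}(i,l)v(l)}\ \ge\ \delta\,\frac{v(j)}{\sum_lv(l)},
$$
where $v(j)$ is the probability of surviving the rest of the word from $j$. They do not depend on $x$. By Doeblin's coupling, $\phi(x,u)$ and $\phi(x',u)$ are within $(1-\delta)^{|u|}\le\theta^{|u|}$ in total variation. Taking $x'=\bar x$ and using Assumption 2 gives (b). After $f\ge1$ passive slots, the two information states have coordinates that are at least $\delta$ and differ by at most $\theta^f$. This gives (c).

Every entry of $A^{(a)}$ is at least $\delta^2$, so $\min_xS(x,u)\ge\delta^2\max_xS(x,u)$. Therefore
$$
\delta^2s(t)s(t')\le s(t+t')\le s(t)s(t').
$$
By Fekete's lemma, $\gamma$ exists and
$$
e^{-\gamma t}\le s(t)\le\delta^{-2}e^{-\gamma t}. \tag{5}
$$
This gives (3). For a fast word,
$$
\delta^{-2}e^{-\gamma|u|}\ge S(x,u)\ge S(x,u_{<t})\,\delta^2e^{-\gamma(|u|-t)},
$$
which gives (4). Finally, $\delta^t\le s(t)\le\theta^{t-1}$ by Assumption 1 and (a). ∎

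For a set $B$ of targets write $W(B)\triangleq\sum_{n\in B}w_n$, and let $W\triangleq\sum_{n=1}^Nw_n$. Let $R_t$ be the sum of $w_n$ over the targets unhunted at the start of slot $t$.

**Lemma 4.** *Under any policy in $\Pi(M)$, every stopping time $\sigma$ with finite mean satisfies*
$$
\mathsf E\sigma\ge(W-\mathsf ER_\sigma)/M-O(1).
$$

*Proof.* By Lemma 3(a,b), the conditional mean of $R_t-R_{t+1}$ is at most $M(1+\delta^{-2}\theta^t)$. Sum over $t<\sigma$. ∎

### 3.2 Relaxed Problem

Let $H$ be the least positive integer with $\sum_{n\le M}e^{-\gamma_nH}\le1$. Then
$$
c\le\sum_{n\le M}e^{-\gamma_nH}\le1,\qquad H=O(\log2M). \tag{6}
$$
In particular, every fixed power of $H$ is $O(M)$.

The relaxation asks how much work can be postponed to the last $H$ slots. Its variables are weights $y_n(u)\ge0$, for $u\in\{0,1\}^H$, with $\sum_uy_n(u)\le1$ for each $n$. Given information states $\mathbf x=(x_n)$, call $y$ *feasible for $\mathbf x$* if
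$$
\sum_{n,u}y_n(u)\,u_t\,S_n(x_n,u_{<t})\le M\quad(0\le t<H),\qquad
\sum_{n,u}y_n(u)\,S_n(x_n,u)\le1. \tag{7}
$$
We call the first sum the *load* of slot $t$, and the second the *residual*. Define
$$
v(y)\triangleq\sum_{n,u}w_ny_n(u),\qquad
U\triangleq\max\{v(y):y\text{ feasible for }\bar{\mathbf x}\},\qquad
\Lambda\triangleq H+\frac{W-U}M. \tag{8}
$$
We will show that $T^*=\Lambda+O(1)$.

Let $f(u)$ be the slot of the first search in a nonzero word $u$. By (7), the words with a given value of $f(u)$ have total weight at most $M$, and the zero word has total weight at most 1. Hence $U=O(MH)$.

The next lemma makes a feasible solution integral and insensitive to the initial states, and leaves some capacity unused. Put $\eta\triangleq1/(2H)$.

**Lemma 5.** *Let $y$ be feasible for some $\mathbf x$. There are a set $G$ of at most $MH$ targets, with $W(G)\ge v(y)-O(M)$, and words $u^n$ for $n\in G$, such that for every $\mathbf x'$*
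$$
\sum_{n\in G}u^n_t\,S_n(x'_n,u^n_{<t})\le(1-\eta)(1-\theta^t)M\quad(0\le t<H),\qquad
\sum_{n\in G}S_n(x_n',u^n)\le1. \tag{9}
$$
*In particular, $v(y)\le U+O(M)$.*

*Proof.* Put $\varepsilon_f=\theta^f/\delta$. Delete the zero word, and multiply every other weight by $(1-\eta)\big((1-\varepsilon_{f(u)})^+\big)^2$. This also deletes the words with $f(u)=0$. The loss in value is at most
$$
\delta^{-2}\Big(1+M\sum_{f<H}(\eta+2\varepsilon_f)\Big)=O(M).
$$

Now multiply the coefficients of $y_n(u)$ in (7) by $1+\varepsilon_{f(u)}$. By Lemma 3(c), the new coefficients dominate those for every $\mathbf x'$. Only words with $f(u)\le t$ contribute to the load of slot $t$, and for $f\le t$,
$$
(1+\varepsilon_f)\big((1-\varepsilon_f)^+\big)^2\le(1-\varepsilon_f)^+\le1-\theta^t.
$$
So the reduced weights satisfy the $H+1$ inequalities with the enlarged coefficients and the right-hand sides of (9).

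We finish by vertex rounding, as in [15]. Maximize $v$ subject to these inequalities and $\sum_uy_n(u)\le1$, using only pairs $(n,u)$ of positive reduced weight. An optimal basic solution has at most $N+H+1$ positive variables, slacks included. Each target accounts for at least one of these, and each target with a fractional weight accounts for at least two. Hence at most $H+1$ targets have fractional weights. Discarding them loses $O(H)=O(M)$.

Let $G$ consist of the targets that have a word of weight 1. At most $M$ of them have their first search in any given slot, so $|G|\le MH$. The last assertion follows by taking $\mathbf x'=\bar{\mathbf x}$. ∎

## 4 Near-Optimality Analysis and Policy Computation

### 4.1 Performance Bound

**Proposition 6.** *$T^*\ge\Lambda-O(1)$.*

The proof rests on a decoupling lemma that uses neither of our two assumptions.

**Lemma 7.** *Suppose a policy in $\Pi(M)$, started from information states $\mathbf x$, hunts every target of a set $B$ within $L$ slots with probability $e^{-z}>0$. Then there are probability distributions $y_n$ on $\{0,1\}^L$, for $n\in B$, such that*
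$$
\sum_{n,u}y_n(u)S_n(x_n,u)\le z,\qquad
\sum_{n,u}y_n(u)\,u_t\,S_n(x_n,u_{<t})\le(\sqrt M+\sqrt z)^2\quad(0\le t<L).
$$

*Proof.* Let $\mathsf P$ be the law of the actions and outcomes at the sites of $B$ during these slots. Let $\mathsf Q$ be $\mathsf P$ conditioned on hunting all of $B$. Their relative entropy is $D(\mathsf Q\|\mathsf P)=z$.

Let $\mathcal H_{n,t}$ consist of site $n$'s actions through slot $t$ and its outcomes before slot $t$. Put $\mathcal H_t=(\mathcal H_{n,t})_{n\in B}$. Under $\mathsf P$ and given $\mathcal H_t$, the outcomes $o_{n,t}$ are independent, with laws $\kappa_{n,t}$ determined by $\mathcal H_{n,t}$.

Let $\mathsf Q_n$ be the marginal of $\mathsf Q$ at site $n$. Define a policy for this site alone: draw each action from its $\mathsf Q_n$-conditional law given the site's own past, and stay passive after a $\mathsf Q_n$-null past. Let $\mathsf P_n$ be the law obtained by running this policy against the true target. Put $z_n=D(\mathsf Q_n\|\mathsf P_n)$. Then
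$$
\begin{aligned}
z&\ge\sum_t\mathsf E_{\mathsf Q}\,D\Big(\mathsf Q\big((o_{n,t})_{n\in B}\in\cdot\mid\mathcal H_t\big)\,\Big\|\,\bigotimes_n\kappa_{n,t}\Big)\\
&\ge\sum_{t,n}\mathsf E_{\mathsf Q}\,D\big(\mathsf Q(o_{n,t}\in\cdot\mid\mathcal H_t)\,\|\,\kappa_{n,t}\big)\\
&\ge\sum_{t,n}\mathsf E_{\mathsf Q}\,D\big(\mathsf Q(o_{n,t}\in\cdot\mid\mathcal H_{n,t})\,\|\,\kappa_{n,t}\big)=\sum_nz_n .
\end{aligned}
$$
The first inequality is the chain rule with the nonnegative action terms omitted. The second is superadditivity of relative entropy against a product measure. The third is convexity. The equality is the chain rule again, since $\mathsf Q_n$ and $\mathsf P_n$ have the same action kernels.

Target $n$ is hunted with $\mathsf Q_n$-probability 1. Hence
$$
z_n\ge-\log\mathsf P_n(\text{hunted})\ge\mathsf P_n(\text{not hunted}).
$$
Relative entropy also dominates the squared Hellinger distance, so
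$$
\Big(\sqrt{\mathsf P_n(a_{n,t}=1)}-\sqrt{\mathsf Q_n(a_{n,t}=1)}\Big)^2\le z_n .
$$
The sensor constraint holds $\mathsf Q$-almost surely, so $\sum_n\mathsf Q_n(a_{n,t}=1)\le M$. The Euclidean triangle inequality now gives
$$
\sum_n\mathsf P_n(a_{n,t}=1)\le(\sqrt M+\sqrt z)^2 .
$$

Finally, all outcomes at a site are zero until its target is hunted. Drawing the single-site policy's actions in advance along that branch represents it as a distribution $y_n$ on words. ∎

By Lemma 7 and (3), any policy hunts all of $B$ within $L$ slots with probability at most $\exp(-\delta^2\sum_{n\in B}e^{-\gamma_nL})$. It follows that, for real $L_0\ge0$ and from any information states,
$$
\sum_{n\in B}e^{-\gamma_nL_0}\ge c\quad\Longrightarrow\quad
\mathsf E[\text{time to hunt all of }B]\ge L_0-O(1). \tag{10}
$$
Indeed, for integers $L\le L_0$ that probability is at most $\exp(-c\delta^2\theta^{-(L_0-L)})$, and these bounds sum to $O(1)$.

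*Proof of Proposition 6.* Choose a constant $s_0$ such that $s\delta^{-4}\theta^s\le1$ for all $s\ge s_0$. Let $s$ be an integer with $s_0\le s\le H$. Suppose that, from some information states, a set $B$ can be hunted within $H-s$ slots with probability greater than $e^{-s}$.

Apply Lemma 7, where now $z<s$, and append a fast word of length $s$ to every word. By (4), the residual becomes at most 1. The appended slots have load at most $z$, so all loads are at most $(\sqrt M+\sqrt H)^2$. Dividing the weights by $(1+\sqrt{H/M})^2$ therefore gives a feasible solution. By Lemma 5,
$$
W(B)\le\big(1+\sqrt{H/M}\big)^2\big(U+O(M)\big)\le U+O\big(M+\sqrt{MH^3}\big)\le U+bM
$$
for a constant $b$.

Consequently, a set with $W(B)>U+bM$ is hunted within $H-s$ slots with probability at most $e^{-s}$, for all $s_0\le s\le H$. Hunting it takes expected time at least $H-O(1)$, from any information states.

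If $W\le U+(b+\delta^{-2})M$, then $\Lambda\le H+O(1)$, and the proposition follows from (6) and (10). Otherwise, take any policy with $\mathsf ET<\infty$, and let $\sigma$ be the first $t$ with $R_t\le U+(b+\delta^{-2})M$. One slot reduces $R_t$ by at most $\delta^{-2}M$, so $R_\sigma>U+bM$. Conditioning on the history at $\sigma$ gives $\mathsf E[T-\sigma]\ge H-O(1)$. Lemma 4 gives $\mathsf E\sigma\ge(W-U)/M-O(1)$. Add the two bounds. ∎

### 4.2 A Three-Stage Policy

Let $y$ be feasible for $\bar{\mathbf x}$, and take $G$ and the words $u^n$ from Lemma 5. Let $F$ be the set of remaining targets. Fix an integer constant $t_0$ with $\delta^{-4}\theta^{t_0}\le1/2$. The policy $\pi(y)$ is as follows.

1. Keep the targets of $F$ in a queue. While more than $M$ of them remain, search the first $M$ and send the survivors to the back. Leave $G$ passive.
2. Give each remaining target of $F$ a fast word of length $t_0+H$. After $t_0$ slots, also start the words $u^n$, $n\in G$. End this stage when the words end, or as soon as they request more than $M$ searches in one slot.
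3. Take the survivors one at a time, searching each until it is hunted.

**Proposition 8.** *$\mathsf E^{\pi(y)}[T]\le H+(W-v(y))/M+O(1)$.*

We first show that round robin wastes only a bounded amount of time, however many targets it handles.

**Lemma 9.** *The length $\sigma$ of the first stage satisfies $\mathsf E\sigma\le W(F)/M+O(1)$.*

*Proof.* Lemma 3(a) shows that $\mathsf E\sigma<\infty$. Let $k_t$ be the queue length in slot $t$.

A target searched in slot $t$ has at least $k_t-M$ targets behind it. If it was last searched in slot $t'$, all of those were searched during $t',\dots,t-1$. It has therefore been passive for $t-t'-1\ge k_t/M-2$ slots. A target never searched before has been passive for $t$ slots.

By Lemma 3(b), the conditional mean of $R_t-R_{t+1}$ is at least $M\big(1-\delta^{-2}(\theta^{k_t/M-2}+\theta^t)\big)$ for $t<\sigma$. Summing gives
$$
\mathsf E\sigma\le\frac{W(F)}M+O(1)+O\Big(\mathsf E\sum_{t<\sigma}\theta^{k_t/M}\Big).
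$$
On every sample path,
$$
\sum_{t<\sigma}\theta^{k_t/M}(k_t-k_{t+1})\le\sum_{j\ge1}\theta^{j/M}=O(M).
$$
For $1\le t<\sigma$, the conditional mean of $k_t-k_{t+1}$ is at least $\delta^2M$. Hence $\mathsf E\sum_{t<\sigma}\theta^{k_t/M}=O(1)$. ∎

*Proof of Proposition 8.* By Lemmas 5 and 9, the first two stages together have expected length at most $H+(W-v(y))/M+O(1)$. The third takes expected time $O(1)$ per survivor. It remains to show that the expected number of survivors is $O(1)$.

Condition on the history at $\sigma$. Consider the process in which all second-stage words are followed regardless of the sensor constraint. Its sites are independent. By (4), (6) and (9), its expected number of survivors is at most
$$
1+\delta^{-4}\sum_{n\le M}e^{-\gamma_nH}=O(1).
$$

The first $t_0$ slots request at most $M$ searches each. In slot $t_0+t$ of the stage, the number of requests is a sum of independent indicators with mean at most
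$$
(1-\eta)(1-\theta^t)M+\tfrac12\theta^tM\le(1-\eta)M .
$$
By Chernoff's bound, it exceeds $M$ with probability at most $e^{-\eta^2M/3}$. The true process agrees with this one unless such an excess occurs, and the stage involves at most $M(H+1)$ targets. So early termination adds at most
$$
M(H+1)\,H\,e^{-M/(12H^2)}=O(1)
$$
to the expected number of survivors, because $H=O(\log2M)$. ∎

### 4.3 Policy Computation

Suppose the data are rational and $\delta$ is fixed. The proofs above use only property (6) of $H$. By (5), that property also holds for the least positive $t$ at which the $M$ largest numbers $s_n(t)$ sum to at most 1. We may use this value as $H$, so the $\gamma_n$ need not be computed.

There are $(2M)^{O(1)}$ words of length at most $H+t_0$. Enumeration therefore finds $H$ and the fast words in polynomial time. The linear programs in (8) and Lemma 5 also have polynomial size.

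Together with Propositions 6 and 8, this proves the main result.

**Theorem 10.** *For each $\delta$ there is a constant $C(\delta)$ with the following property. For all $1\le M\le N$, all targets satisfying Assumptions 1 and 2, and all initial information states,*
$$
|T^*-\Lambda|\le C(\delta).
$$
*Moreover, for an optimal solution $y$ of (8), the deterministic policy $\pi(y)\in\Pi(M)$ satisfies*
$$
\mathsf E^{\pi(y)}[T]\le T^*+C(\delta).
$$
*For fixed $\delta$ and rational data, a policy with this guarantee can be computed in polynomial time.*

## 5 The Spectral Index Formula

Write $C_n\triangleq(w_1+\dots+w_n)/M$ and $m_n\triangleq\min\{n,M\}$, so that $\Theta=\max_n\{C_n+\gamma_n^{-1}\log m_n\}$. Let $K_0$ be the number of distinct values among the $\gamma_n$, and put
$$
K\triangleq\min\{K_0,\,1+\log M\}.
$$

### 5.1 Accuracy of the Formula

**Proposition 11.** *$\Theta-O(1)\le T^*\le\Theta+O(1+\log^2K)$.*

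*Proof.* For the lower bound, fix $n$ and a policy with $\mathsf ET<\infty$. Let $\sigma$ be the first time at which at most $2M$ of the targets $1,\dots,n$ remain. Lemma 4 gives $\mathsf E\sigma\ge C_n-O(1)$. At least $m_n$ of these targets remain at $\sigma$, each with index at most $\gamma_n$. By (10), $\mathsf E[T-\sigma]\ge\gamma_n^{-1}\log m_n-O(1)$.

For the upper bound, we build a feasible solution of (8) that serves targets in index order. Let $\Delta=b(1+\log^2K)$, where the large constant $b$ is chosen last.

*The planned targets.* For $n\le M$ we have $e^{-\gamma_n\Theta}\le1/n$. In particular, the terms with $n\le M$ that share a common index sum to at most 1. Thus $\sum_{n\le M}e^{-\gamma_n\Theta}\le K$, which gives $H\le\Theta+\Delta$ for large $b$. Put
$$
t_*=\Theta+\Delta-H\ge0,\qquad B=\{n:C_n>t_*\}.
$$
Then $W-W(B)\le Mt_*$, and
$$
\sum_{j\in B,\,j\le n}w_j\le M(C_n-t_*)+\delta^{-2}\qquad(n\in B). \tag{11}
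$$
Since $C_N\le\Theta$, it follows that $|B|\le W(B)=O(MH)$.

*Slacks.* Define $g_n=\Theta-C_n-\gamma_n^{-1}\log m_n\ge0$. If $\gamma_n=\gamma_{n+1}$, then
$$
g_n-g_{n+1}=\frac{w_{n+1}}M+\frac1{\gamma_n}\log\frac{m_{n+1}}{m_n}\ge\frac c{m_n}.
$$
So the targets with a given index and with $g_n\le g$ contribute $O(1+g)$ to $\sum1/m_n$. Also,
$$
\sum_{n\in B}\frac1{m_n}\le1+\log M+\frac{|B|}M=O(1+\log M).
$$
These two bounds give $\sum_{n\in B,\,g_n\le g}1/m_n=O(K(1+g))$, and hence
$$
\sum_{n\in B}\frac1{m_n(2+g_n)^3}=O(K). \tag{12}
$$
Put $k_n=\lceil b_1\log(K(2+g_n))\rceil$. By (12) and $m_n\le M$, a large constant $b_1$ ensures that
$$
\delta^{-4}\sum_{n\in B}\theta^{k_n}\le M. \tag{13}
$$

*The words.* Let $r_n=\lceil C_n-t_*\rceil+k_n^2+b_2$, where $b_2$ is an integer constant specified below. Before slot $r_n$, target $n\in B$ will receive $k_n$ searches, at least $k_n$ slots apart. From slot $r_n$ on, it follows a fast word of length $H-r_n$. Since $k_n^2\le g_n/2+O(1+\log^2K)$, a large $b$ gives
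$$
H-r_n\ge\gamma_n^{-1}\log m_n+(\Delta+g_n)/2. \tag{14}
$$

Starting from $\bar x_n$, each spaced search has hazard at least $\max\{\delta^2,h_n-\theta^{k_n-1}\}$. The expected number $X$ of spaced searches performed thus satisfies $X\le\delta^{-2}$ and $(h_n-\theta^{k_n-1})X\le1$. Hence
$$
X\le w_n+O(\theta^{k_n}). \tag{15}
$$
The target survives them with probability at most $\theta^{k_n}$. Its fast word therefore contributes at most $\delta^{-4}\theta^{k_n+t-r_n}$ to the load of each slot $t\ge r_n$.

*Placing the searches.* Reserve these fast-word loads first. By (13), the reservations are at most $M$ in each slot and $O(M)$ in total. Then use list scheduling [8]. Take the targets of $B$ in increasing order, and put each spaced search in the earliest slot that respects the spacing and has current load at most $M$. No load ever exceeds $M+1$.

When the last spaced search of target $n$ is placed, each earlier slot either has load greater than $M$ or is one of at most $k_n^2$ slots excluded by that target's spacing. By (11), (13) and (15), the total load at that moment is at most $M(C_n-t_*)+O(M)$. So at most $C_n-t_*+O(1)$ slots have load greater than $M$. For a large enough $b_2$, chosen independently of $b$, all spaced searches of target $n$ therefore precede $r_n$.

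*Feasibility.* By (4), (12) and (14), the residual is at most
$$
\delta^{-4}\theta^{\Delta/2}\sum_{n\in B}\frac{\theta^{g_n/2}}{m_n}=O(K\theta^{\Delta/2})\le1
$$
for large $b$. Giving each word the weight $M/(M+1)$ is then feasible. Therefore $U\ge W(B)-O(H)$ and
$$
\Lambda\le H+t_*+O(1)=\Theta+\Delta+O(1).
$$
Proposition 8 completes the proof. ∎

### 5.2 Sharpness of the Remainder

The remainder in Proposition 11 reflects a real cost. When many groups of targets are critical at once, each group must either be delayed or be searched before it has recovered.

**Proposition 12.** *For $\delta=1/100$ and all large $M$, there is an instance of the two-state model of [18], with $N=M\lfloor\log M\rfloor$, for which*
$$
T^*\ge\Theta+c(\log\log M)^2 .
$$

*Proof.* Consider the targets
$$
\alpha=\tfrac12,\qquad p^{(0)}=q^{(0)}=2\nu,\qquad p^{(1)}=\nu,\qquad q^{(1)}=3\nu,\qquad \nu\in[0.01,0.2].
$$
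All have $w=4$. By (5), $\gamma$ is a uniform limit of continuous functions of $\nu$, so it is continuous. The event of staying hidden shows that $\gamma\le-\log0.98<1/40$ at $\nu=0.01$. Searching in every slot shows that $\gamma\ge-\log0.9>1/36$ at $\nu=0.2$.

Put $J=\lfloor\log M\rfloor$ and $N=JM$, so that $C_n=4n/M\le4J$. We can then choose the targets so that
$$
1/\gamma_n=40-C_n/\log M .
$$
This gives $\Theta=40\log M$, $H=\Theta+O(1)$ and $e^{\gamma_n(H-C_n)}=O(M)$.

Let $\Delta=1+(W-U)/M$. By Theorem 10, $T^*=\Theta+\Delta+O(1)$. It suffices to show that $\Delta\ge c(\log J)^2$, and we may assume $\Delta\le\sqrt{\log M}$.

Take an optimal $y$ in (8), and abbreviate $S_n(\bar x_n,\cdot)$ to $S_n(\cdot)$. Delete the pairs $(n,u)$ with $S_n(u)>1/M$. They have total weight at most $M$, so weight at least $N-\Delta M$ remains. For each remaining pair, (3) gives
$$
S_n(u_{<t})\le\delta^{-2}M^{-1}e^{\gamma_n(H-t)}=O(\theta^{t-C_n})\qquad(C_n\le t\le H). \tag{16}
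$$
In particular, $f(u)\le C_n+O(1)$.

*Total waste is small.* Define the waste of a pair as
$$
\sum_tu_t\,S_n(u_{<t})\big(1-4\,\phi_n(\bar x_n,u_{<t})d_n\big).
$$
Its terms are nonnegative by Assumption 2. It equals the expected number of searches minus $4(1-S_n(u))$. Using (7) for $t\le C_N$ and (16) afterwards, the total load is at most $4N+O(M)$. The $y$-weighted total waste is therefore $O(\Delta M)$.

*Most words start late.* Hazards are at most $1/4$ and loads are at most $M$, so
$$
\sum_{n,u}y_n(u)S_n(u_{<t})\ge N-\Delta M-tM/4 .
$$
Summing over $0\le t\le4J$ gives at least $2JN-O(\Delta N)$.

On the other hand, the first search has hazard exactly $1/4$. Together with (16), this shows that
$$
\sum_{t=0}^HS_n(u_{<t})\le C_n+O(1)-\tfrac14(C_n-f(u))^+ .
$$
Since $\sum_nC_n=2JN+O(N)$, we obtain
$$
\sum_{n,u}y_n(u)\,(C_n-f(u))^+=O(\Delta N).
$$
For large $M$ the remaining weight is at least $3N/4$. By Markov's inequality, pairs of total weight at least $N/2$ have $f(u)\ge C_n-O(\Delta)$.

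*Each late word wastes effort.* Fix such a pair. Let $L=\lceil b\Delta\rceil$ for a large constant $b$, and put $k=\lceil\sqrt L\,\rceil$. For large $M$ we have $C_n\le f(u)+L\le H$, and (16) gives $S_n(u_{<f(u)+L})\le\theta^{L/2}$.

Each search multiplies the survival probability by at least $3/4$. Hence the $L$ slots starting at $f(u)$ contain at least $cL\ge k+1$ searches. Among the first $k+1$ of these, two consecutive ones are at most $L/k\le k$ slots apart. The later one is reached with probability at least $(3/4)^k$.

By (2), the exposure probability just after the earlier search is at most $1/2-\nu$. At the later search it is thus at most $1/2-\nu(1-4\nu)^k$. So the pair's waste is at least
$$
(3/4)^k\,5^{-k}/50=e^{-O(\sqrt\Delta)}.
$$

Comparing with the total waste gives $Ne^{-O(\sqrt\Delta)}=O(\Delta M)$. Hence $\log J=O(\sqrt\Delta)$. ∎

Propositions 11 and 12 combine into the following statement.

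**Theorem 13.** *Under Assumptions 1 and 2, uniformly in $M\le N$ and the initial states,*
$$
\Theta-O(1)\le T^*\le\Theta+O\big(1+\log^2\min\{K_0,\,1+\log M\}\big).
$$
*In particular, identical targets have*
$$
T^*=\frac{Nw}M+\frac{\log M}\gamma+O(1).
$$
*For fixed $\delta\le1/100$, the supremum of $T^*-\Theta$ over instances with $M$ sensors has exact order $(\log\log M)^2$ as $M\to\infty$.*

## 6 Consequences for Sensor Management

### 6.1 Benchmarking the Whittle Index Policy

Consider the discounted problem of [18] with unit rewards, free searches and discount factor $\beta\in(0,1)$. When $M=N$, it separates over the sites. Let $\pi_\beta$ be any policy that runs each site by a deterministic optimal policy for its own discounted problem. Whenever Whittle's index exists, Whittle's policy for $M=N$ is of this form.

**Proposition 14.** *For every $\zeta>0$ there is a target in the two-state model of [18] such that, with $N$ copies of it and $M=N$,*
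$$
\liminf_{N\to\infty}\ \inf_{0<\beta<1}\frac{\mathsf E^{\pi_\beta}[T]}{T^*}\ge2-\zeta .
$$

*Proof.* Take $p^{(0)}=3/4$, $q^{(1)}=1/2$ and $p^{(1)}=q^{(0)}=\alpha=\epsilon\le1/9$. Assumption 1 holds with $\delta=\epsilon$.

After a passive slot the hazard is at least $\frac34(1-\epsilon)\ge\frac23$. From such a state, searching at once and then in every second slot earns at least $2/(3-\beta^2)>\beta$. Staying passive earns at most $\beta$. Thus, under $\pi_\beta$, each site follows a word with no two consecutive zeros.

A target is unhunted and hidden in slot 1 with probability at least $\epsilon^2$. It then stays hidden for $t$ more slots with probability at least
$$
(1-\epsilon)^t\,4^{-\lceil t/2\rceil}\ge\tfrac12\Big(\frac{1-\epsilon}2\Big)^t .
$$
The sites are independent, so the summation used for (10) gives, uniformly in $\beta$,
$$
\mathsf E^{\pi_\beta}[T]\ge\frac{\log N}{\log(2/(1-\epsilon))}-O(1).
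$$

By Theorem 13, $T^*=\gamma^{-1}\log N+O(1)$. Let $\xi_L$ be the exposure probability after $L$ passive slots from the hidden state. Repeating the word $0^L1$ shows that
$$
\gamma\ge-\frac{\log\big(1-(1-\epsilon)\xi_L\big)}{L+1}.
$$
As $\epsilon\to0$ we have $\xi_L\to1-4^{-L}$. Since $L$ is arbitrary, $\liminf_{\epsilon\to0}\gamma\ge\log4$. Thus $\gamma/\log(2/(1-\epsilon))\ge2-\zeta$ for small $\epsilon$. ∎

### 6.2 Sensor Network Size

Write $T^*(N,M)$ to show the dependence on both sizes.

**Corollary 15.** *Let the targets come from a fixed finite list of types satisfying Assumptions 1 and 2, each type forming a fraction of the population bounded away from zero. For any $M=M(N)\le N$, as $N\to\infty$,*
$$
\frac{T^*(N,M)}{T^*(N,N)}\to1\quad\Longleftrightarrow\quad\frac{M\log N}N\to\infty .
$$

*Proof.* Here constants may depend on the list of types and on the lower bound for their fractions. Evaluate (1) at the last target with index $\gamma_1$, and bound every term of (1) from above. Theorem 13 then gives
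$$
c\,\frac NM+\frac{\log N-\log(N/M)}{\gamma_1}-O(1)\le T^*(N,M)\le O\Big(\frac NM\Big)+\frac{\log N}{\gamma_1}.
$$
Thus $T^*(N,N)=\gamma_1^{-1}\log N+O(1)$, and the ratio tends to 1 exactly when $N/M=o(\log N)$. ∎

## 7 Concluding Remarks

For regular elusive targets, the minimum expected time to finish the hunt can be attained up to an additive constant, for all numbers of sensors and targets. Round robin, a type of rule suggested in [18], does the work while sensors are scarce. Only a final stretch of logarithmic length needs planning, and its length is set by lower spectral radii. None of this requires indexability.

The constants depend on $\delta$ and have not been optimized. We make no claim for targets whose mixing times grow with the size of the instance, or for sensors with false alarms or switching delays. Lemma 7 needs neither regularity nor elusiveness, so it may be useful in some of those settings.
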